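\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{A Coupling Proof of Radial Extremality for LRU Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an LRU cache that holds $C$ of $N$ items, $1\le C<N$, and serves
independent requests with positive item probabilities.  Long proved that,
on the segment from the uniform popularity vector to any other positive
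popularity vector, the stationary hit rate has strictly positive
derivative at every point other than the uniform one.  We give a short
proof by coupling.  When all the caches along the segment are built from
the same exponential variables, a move away from uniform can only replace
cached items by more popular ones.  The theorem follows from this
observation and the product rule, with no subset expansion, integral
kernel or Jacobian.  The same coupling shows that the hit rate under a
Zipf law is strictly increasing in the exponent $\alpha\ge0$.
\end{abstract}

\section{Introduction}

In the independent reference model, each request names item $i$ with
probability $p_i$, independently of all other requests.  A
least-recently-used (LRU) cache of capacity $C$ stores the last $C$
distinct items requested.  If the requests arrive at the points of a
unit-rate Poisson process on the line, the items have independent Poisson
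request streams.  The \emph{age} of item $i$, meaning the time since its
last request, is then exponential with rate $p_i$, the ages are
independent, and the stationary cache holds the $C$ youngest items.  Fill
and Holst \cite{FillHolst1996} used this embedding to analyze the
move-to-front list, whose first $C$ entries form the LRU cache.  For
earlier exact expressions for the miss rate, see King \cite{King1971} and
Flajolet--Gardy--Thimonier \cite{FlajoletGardyThimonier1992}.

One expects a cache to perform better when demand is more concentrated.
Fill and Holst conjectured accordingly that the miss rate is a
Schur-concave function of $p$.  Hildebrand \cite{Hildebrand1999} refuted
the conjecture while establishing some of its consequences, and further
failures of majorization monotonicity for LRU appear in the work of
Makowski and Vanichpun \cite{MakowskiVanichpun2005}.  Long
\cite[Theorem~2.1]{Long2026} showed that the expected behavior does hold
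on rays from the uniform vector, with a strictly positive derivative.

The two proofs known to us are both in \cite{Long2026}.  The first expands
the hit rate as an alternating sum over subsets, regroups it by pairs of
items, differentiates, and represents the resulting coefficients as
positive integrals.  The second computes the Jacobian of the occupancy
probabilities, symmetrizes it along the ray, and controls a remaining term
by a separate comparison of permutations.  Each obtains the sign of the
derivative from an explicit formula for it.

Here we obtain the sign without deriving those formulae.  Let $u$ be the
uniform vector and $p(\theta)=(1-\theta)u+\theta q$.  Fill the cache
according to $p(\theta)$, but weigh its contents by the \emph{fixed}
vector $q$, and call the expected weight $F(\theta)$.  Since the cache
always has $C$ items, its hit rate is
\[
        \frac CN+\theta\bigl(F(\theta)-F(0)\bigr).
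\]
So the task is to show that $F$ increases, and under a natural coupling
the cached weight is monotone outcome by outcome.  The coupling itself is
standard.  Using the same random variables for several weight vectors is
known in sampling theory as the method of permanent random numbers, or
coordinated sampling; see Cohen--Kaplan--Sen \cite{CohenKaplanSen2009}.
Our contribution is its application to $F$.

Sections~\ref{sec:setup}--\ref{sec:mass} contain the whole proof.  The
later sections translate the theorem into move-to-front language and apply
the coupling to vectors that need not lie on a common ray.

\section{Setup and main results}\label{sec:setup}

Fix integers $1\le C<N$.  Denote by $\Delta_N^\circ$ the set of
probability vectors on $[N]=\{1,\ldots,N\}$ with positive entries, and by
$u$ the uniform one.  We abbreviate $\sum_{i\in R}p_i$ to $p_R$.

Take independent rate-one exponential variables $X_1,\ldots,X_N$, to be
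used for all popularity vectors at once.  For $p\in\Delta_N^\circ$, give
item $i$ the age $X_i/p_i$, which is exponential with rate $p_i$, and let
$S_C(p)$ consist of the $C$ youngest items.  For each $p$, ties have
probability zero, and we disregard them.  Then $S_C(p)$ has the law of the
stationary cache, and the hit rate is
\[
        H_C(p)=\E\bigl[p_{S_C(p)}\bigr].
\]

\begin{theorem}[Radial extremality; Long \cite{Long2026}]\label{thm:main}
Suppose that $1\le C<N$ and $q\in\Delta_N^\circ\setminus\{u\}$, and write
$p(\theta)=(1-\theta)u+\theta q$.  The function
$\theta\mapsto H_C(p(\theta))$ is differentiable on $[0,1]$, and
\[
        \frac{\dd}{\dd\theta}H_C(p(\theta))>0
        \qquad\text{for all }\theta\in(0,1].
\]
In particular, it is strictly increasing on $[0,1]$.
\end{theorem}

\begin{corollary}[The uniform vector is the only minimizer]\label{cor:min}
If $1\le C<N$, then $H_C(q)>H_C(u)=C/N$ for all
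$q\in\Delta_N^\circ\setminus\{u\}$.
\end{corollary}

\begin{proof}
Compare $\theta=1$ with $\theta=0$ in Theorem~\ref{thm:main}, and note
that $u_R=C/N$ for every set $R$ of size $C$.
\end{proof}

We derive Theorem~\ref{thm:main} from a statement about the expected
$q$-mass of the cache,
\[
        F(\theta)=\E\bigl[q_{S_C(p(\theta))}\bigr].
\]

\begin{theorem}[Monotone cached mass]\label{thm:mass}
With $C$, $N$ and $q$ as in Theorem~\ref{thm:main}, the function $F$ is
differentiable and strictly increasing on $[0,1]$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:mass}]
By symmetry each item lies in $S_C(u)$ with probability $C/N$, so
$F(0)=C/N$.  Every set $R$ of size $C$ has $p(\theta)$-mass
$(1-\theta)C/N+\theta q_R$.  Therefore
\begin{equation}\label{eq:factor}
        H_C(p(\theta))=\frac CN+\theta\bigl(F(\theta)-F(0)\bigr),
\end{equation}
and the product rule gives
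\begin{equation}\label{eq:derivative}
        \frac{\dd}{\dd\theta}H_C(p(\theta))
        =\bigl(F(\theta)-F(0)\bigr)+\theta F'(\theta).
\end{equation}
For $0<\theta\le1$ the first term is positive and the second is
nonnegative, because $F$ is strictly increasing.
\end{proof}

\section{An exchange lemma for coupled caches}\label{sec:exchange}

When the popularity vector changes from $p$ to $r$, we say that the items
of $S_C(r)\setminus S_C(p)$ \emph{enter} and that those of
$S_C(p)\setminus S_C(r)$ \emph{leave}.  Both caches have size $C$, so as
many items enter as leave.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $1\le C<N$ and $p,r\in\Delta_N^\circ$.
\begin{enumerate}
\item[\textup{(i)}] Almost surely, if $i$ enters and $j$ leaves, then
$r_ip_j>p_ir_j$.
\item[\textup{(ii)}] If $p\ne r$, then $S_C(p)\ne S_C(r)$ with positive
probability.
\end{enumerate}
\end{lemma}

\begin{proof}
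If $i$ enters and $j$ leaves, then $i$ is older than $j$ under $p$ and
younger than $j$ under $r$.  These two comparisons say exactly that
\begin{equation}\label{eq:window}
        \frac{p_i}{p_j}<\frac{X_i}{X_j}<\frac{r_i}{r_j},
\end{equation}
which gives (i).

For (ii), pick $i$ and $j$ with $r_i>p_i$ and $r_j<p_j$.  Then there are
positive values of $X_i,X_j$ satisfying \eqref{eq:window}.  Give $C-1$ of
the other variables values so small that those items are younger than $i$
and $j$ under both vectors.  Give the remaining $N-C-1$ values so large
that those items are older than $i$ and $j$ under both.  The last place in
the cache now goes to $j$ under $p$ and to $i$ under $r$.  All the
inequalities involved are strict, so they hold on a nonempty open subset
of $(0,\infty)^N$, where $(X_1,\ldots,X_N)$ has positive density.
\end{proof}

\section{Monotonicity of the cached mass}\label{sec:mass}

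\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Let $0\le s<t\le1$, and change the popularity vector from $p(s)$ to
$p(t)$.  Substituting $p_k(\theta)=1/N+\theta(q_k-1/N)$ gives
\begin{equation}\label{eq:minor}
        p_i(t)p_j(s)-p_i(s)p_j(t)=\frac{t-s}{N}\,(q_i-q_j).
\end{equation}
By Lemma~\ref{lem:exchange}(i), therefore, $q_i>q_j$ whenever $i$ enters
and $j$ leaves.  Pairing the entering items with the leaving ones, we get
\[
        q_{S_C(p(t))}\ge q_{S_C(p(s))}\qquad\text{almost surely},
\]
with strict inequality when the two caches differ.  They differ with
positive probability by Lemma~\ref{lem:exchange}(ii), since $q\ne u$
implies $p(s)\ne p(t)$.  Hence $F(t)>F(s)$.

For differentiability, recall that among independent exponential variables
each is smallest with probability proportional to its rate.  By
memorylessness, the items are ranked $\sigma_1,\ldots,\sigma_N$ from
youngest to oldest under $p$ with probability
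\[
        \prod_{k=1}^N\frac{p_{\sigma_k}}{p_{\sigma_k}+\cdots+p_{\sigma_N}}.
\]
Now $F(\theta)$ is a linear combination, with constant coefficients, of
these products evaluated at $p(\theta)$.  It is thus a rational function
of $\theta$ with no pole in $[0,1]$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}[Comparison with the Jacobian proof]
The two summands in \eqref{eq:derivative} equal the terms $T_1$ and $T_2$
in the proof of \cite[Theorem~A.5]{Long2026}, and \eqref{eq:minor} is a
two-point version of an identity used there.  In that proof the sign of
$T_1$ comes from a comparison of permutations, and the sign of $T_2$ from
an integral formula for the Jacobian.  Once the terms are recognized as
$F(\theta)-F(0)$ and $\theta F'(\theta)$, one monotonicity statement
settles both.  Strictness can also be taken from the first term, which is
why $F'$ never has to be computed.
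\end{remark}

\section{Consequences for move-to-front search costs}

Sorting the items from youngest to oldest produces the stationary
move-to-front list.  The search cost $D$ is the position in this list of a
fresh request, so $\Pp_p(D\le c)=H_c(p)$ for $1\le c<N$.  We recover the
stochastic comparison of \cite[Section~7]{Long2026} by the same summation
as there.

\begin{corollary}[Search costs decrease along rays]
Let $q\in\Delta_N^\circ\setminus\{u\}$, and let $g:[N]\to\R$ be
nondecreasing and nonconstant.  Then $\E_{p(\theta)}g(D)$ is strictly
decreasing in $\theta\in[0,1]$.  This applies to the mean search cost and
to each tail probability $\Pp_{p(\theta)}(D>c)$ with $1\le c<N$.
\end{corollary}

\begin{proof}
Summation by parts yields
\[
        \E_p\,g(D)=g(N)-\sum_{c=1}^{N-1}\bigl(g(c+1)-g(c)\bigr)H_c(p).
\]
The increments of $g$ are nonnegative and not all zero, and each
$H_c(p(\theta))$ is strictly increasing by Theorem~\ref{thm:main}.
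\end{proof}

\section{Beyond rays: likelihood-ratio comparisons}

Lemma~\ref{lem:exchange} says that exchanges favor the items whose
popularity grows by the larger factor.  On a ray these are the more
popular items.  A general majorization step lacks this property: if
$p_1>p_2>p_3$ and a little mass moves from item $3$ to item $2$, then item
$2$ can displace the more popular item $1$.  The coupling does still
compare hit rates whenever the growth factors are ordered like the
popularities.

\begin{proposition}[Likelihood-ratio monotonicity]\label{prop:lr}
Let $1\le C<N$, and let $p,r\in\Delta_N^\circ$ be distinct vectors with
\[
        p_1\ge\cdots\ge p_N,
        \qquad
        \frac{r_1}{p_1}\ge\cdots\ge\frac{r_N}{p_N}.
\]
Then $H_C(r)>H_C(p)$.  In particular, the hit rate under the Zipf law
$p_i\propto i^{-\alpha}$ is strictly increasing in $\alpha\ge0$.
\end{proposition}

\begin{proof}
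Put $\pi_i=\Pp(i\in S_C(p))$.  If $i$ enters and $j$ leaves in the change
from $p$ to $r$, then $r_i/p_i>r_j/p_j$.  This forces $i<j$, hence
$p_i\ge p_j$, and so $r_i>r_j$.  Pairing the items and using
Lemma~\ref{lem:exchange}(ii) as before, we obtain
\[
        H_C(r)>\E\bigl[r_{S_C(p)}\bigr]=\sum_i r_i\pi_i.
\]

Next, for $a<b$, let $\tilde p$ be $p$ with entries $a$ and $b$
interchanged.  The ratio $p_k/\tilde p_k$ is maximal at $k=a$, so by
Lemma~\ref{lem:exchange}(i) item $a$ almost surely does not leave in the
change from $\tilde p$ to $p$.  Relabeling gives
$\pi_b=\Pp(a\in S_C(\tilde p))\le\pi_a$.  Thus $\pi_1\ge\cdots\ge\pi_N$.

Finally, let $m$ be the largest index with $r_m\ge p_m$.  Since $p$ and
$r$ have the same sum,
\[
        \sum_i r_i\pi_i-H_C(p)=\sum_i(r_i-p_i)(\pi_i-\pi_m)\ge0,
\]
both factors being nonnegative for $i\le m$ and nonpositive for $i>m$.
Hence $H_C(r)>H_C(p)$.  For Zipf laws $p,r$ with exponents
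$0\le\alpha<\beta$, the ratio $r_i/p_i$ is proportional to
$i^{\alpha-\beta}$, so the hypotheses hold.
\end{proof}

The ordering of the $\pi_i$ is well known in the theory of successive
sampling; see Yu \cite{Yu2012}, who also uses likelihood-ratio orders to
compare inclusion probabilities.  We recall the Zipf statement as a
conjecture of Makowski and Vanichpun \cite{MakowskiVanichpun2005}, but
have not checked its exact formulation there.

\section{Further directions}

Long asks which other replacement policies are radially monotone.
Identity \eqref{eq:factor} holds for any stationary cache that has exactly
$C$ items, is independent of the next request, and treats the items
symmetrically under $u$.  For such a policy, strict monotonicity of the
corresponding $F$ implies strict monotonicity of the hit rate on the ray.
It would be interesting to know which policies admit a coupling in which
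moving outward replaces cached items only by more popular ones.

\end{document}
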